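\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\myqed}{\hfill\mbox{$\diamond$}}

\begin{document}
\title{One Greedy Argument for \\ Fair Division of Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Greedy Argument for Fair Division of Mixed Manna}
\institute{}
\maketitle

\begin{abstract}
We consider indivisible items for which agents have additive utilities of any
sign. Aleksandrov and Walsh gave three algorithms for Pareto optimal (PO)
allocations in this model: one for EFX with identical utilities, and one each
for EFX and EFX$^3$ with tertiary utilities. We derive all three guarantees from
one short argument, which looks only at the last item that raises the envy of
one agent for another. The link is that each of the three outputs can be
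replayed as a run of the same greedy rule. The EFX$^3$ algorithm needs one of
its free choices to be fixed: if there are fewer pure bads than agents, then
these must go to the agents with the most goods. We show that the guarantee can
fail otherwise. We also show that, with suitable tie-breaking, a single pass of
the greedy rule gives EFX and PO with identical utilities, and EFX$^3$ and PO
with tertiary utilities.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{mixed manna}, an item may be welcome to some agents and a burden to
others. When the items are indivisible, envy is often unavoidable. We may then
ask for EFX (i.e.\ an agent's envy vanishes on removing any one of their own
bads, or any one item that they like from the envied bundle). The stronger
property EFX$^3$ asks for this three times: on all items, on the mixed goods
alone, and on the pure bads alone.

The main result of Aleksandrov and Walsh~\cite{aw2019} is that these properties
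can be combined with Pareto optimality in two domains. It consists of three
theorems, one for each of three algorithms. With tertiary utilities (i.e.\ from
$\{-\alpha,0,\alpha\}$), {\sc Nash-Max-Tertiary} gives EFX and PO, and
{\sc Nash-Max-Min-Tertiary} gives EFX$^3$ and PO. With identical utilities,
{\sc Max-Min-Identical} gives EFX and PO. Each theorem has its own proof by
induction on the allocation process. The first two also rely on the fairness
theorem for the maximum Nash welfare~\cite{caragiannis2016}.

We replace these proofs with two observations. Firstly, the items whose removal
EFX tests are exactly the items whose arrival raises the envy in question. It is
therefore enough to look at the last of them. No induction is needed, and goods
and bads are handled by the same inequality. Secondly, we are free to hand out a
finished allocation in any order that we like. In the right order, the two
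algorithms based on the Nash welfare turn out to be greedy as well.

\section{Our results}\label{sec:results}

All utilities in this paper are additive.

\begin{itemize}
\item \emph{General utilities}: We define greedy allocations and prove that each
of them is EFX and PO (Theorem~\ref{thm:greedy}). This is the only proof in
which we examine envy. Such allocations need not exist in general. With
identical or tertiary utilities, one pass over the items finds one
(Corollary~\ref{cor:pass}).

\item \emph{Tertiary utilities}: The same pass gives EFX$^3$
(Theorem~\ref{thm:pass}). Together with Corollary~\ref{cor:pass}, this proves
the three existence and polynomial-time claims of~\cite{aw2019} with no appeal
to any outside result. We then prove the guarantees of the two original
algorithms (Theorems~\ref{thm:nashmax} and~\ref{thm:nashmaxmin}). For the second
one, scarce pure bads must go to the agents with the most goods. The description
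in~\cite{aw2019} permits other choices, for which the guarantee can be false
(Example~\ref{exp:choice}).

\item \emph{Identical utilities}: The guarantee of the third original algorithm
is a special case of Theorem~\ref{thm:greedy} (Theorem~\ref{thm:ident}).
\end{itemize}

We do not revisit the counter-examples or the welfare bounds in~\cite{aw2019}.

\section{Related work}\label{sec:work}

One line of research studies the greedy rule itself, which is not ours. Barman
et al.~\cite{barman2018} analysed it for identical goods, and Aziz and
Rey~\cite{azizrey} for identical goods and bads. The closest work is a second
paper of Aleksandrov and Walsh~\cite{aw2020}. Their {\sc Minimax} algorithm is
our Algorithm~\ref{alg:pass} up to tie-breaking, and they obtain the guarantee
in our Corollary~\ref{cor:pass}. Their proof is an induction with three cases
and further sub-cases, which re-establishes both EFX conditions after each item.
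We keep one inequality from it: an agent values another's bundle no more than
its owner does. Livanos et al.~\cite{livanos2022} treat the same domain by
induction with envy graphs, for a weaker version of EFX. Choi et
al.~\cite{choi2026} show that, in this domain, the rule without sorting is PO
and envy-free up to some item. With tertiary utilities, this implies EFX.

Another line concerns EFX$^3$. It is noted in~\cite{aw2020} that {\sc Minimax}
can violate this property with tertiary utilities. That paper obtains it from a
second algorithm, building on the double round-robin theorem of Aziz et
al.~\cite{aziz2019}. This is the simplest earlier existence proof that we know,
but it does not cover the two algorithms based on the Nash welfare. We need no
second algorithm and no second fairness theorem. Our tie-breaking does borrow an
idea from~\cite{aziz2019}, namely to use opposite priorities for goods and bads.

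Three other ingredients are familiar. Looking at the last relevant item is the
device in Graham's analysis of list scheduling~\cite{graham1969}. The proof of
PO through the sum of utilities appears in~\cite{aw2019,azizrey,livanos2022}.
The transfer of one good in Lemma~\ref{lem:nash} is the usual argument for the
maximum Nash welfare~\cite{amanatidis2021,caragiannis2016}. To our knowledge,
the new parts are the last-item proof of EFX for mixed manna, the replay in
Lemma~\ref{lem:replay}, and the fact that the greedy rule alone can achieve
EFX$^3$ with tertiary utilities.

\section{Model}\label{sec:model}

We follow the notation of~\cite{aw2019}. The agents are $[n]=\{1,\ldots,n\}$ and
the items are $[m]$. Agent $a$ has utility $u_a(o)\in\mathbb{R}$ for item $o$,
and $u_a(S)=\sum_{o\in S}u_a(o)$ for bundle $S$. They \emph{like} $o$ if
$u_a(o)>0$. Put $w(o)=\max_{a\in[n]}u_a(o)$. Item $o$ is a \emph{mixed good} if
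$w(o)>0$, a \emph{pure bad} if $w(o)<0$, and a \emph{dummy bad} if $w(o)=0$. The
sets of these items are $[m]^+$, $[m]^-$ and $[m]^0$, and $m^-=|[m]^-|$.
Utilities are \emph{identical} if $u_1=\cdots=u_n$. They are \emph{tertiary} if
all $u_a(o)$ lie in $\{-\alpha,0,\alpha\}$ for one $\alpha>0$.

An \emph{allocation} of $O\subseteq[m]$ is a partition $A=(A_1,\ldots,A_n)$ of
$O$ into possibly empty bundles. Unless stated otherwise, $O=[m]$. We write
$A^+$ and $A^-$ for the restrictions of $A$ to $[m]^+$ and $[m]^-$. The
\emph{wealth} of agent $a$ is $u_a(A_a)$. The words \emph{richer} and
\emph{poorer} refer to wealth.

\section{Axiomatic Properties}\label{sec:prop}

\subsection{Envy-freeness}

The \emph{envy} of $a$ for $b$ is $u_a(A_b)-u_a(A_a)$. An item $o$ is
\emph{critical} for $(a,b)$ if $o\in A_b$ and $u_a(o)>0$, or if $o\in A_a$ and
$u_a(o)<0$. Removing it lowers the envy by $|u_a(o)|$. The two conditions that
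define EFX in~\cite{aw2019} can thus be written as one.

\begin{definition}[EFX, EFX$^3$]
An allocation $A$ is \emph{EFX} if, for all $a\neq b$ and each item $o$ that is
critical for $(a,b)$, the envy of $a$ for $b$ is at most $|u_a(o)|$. It is
\emph{EFX$^3$} if each of $A$, $A^+$ and $A^-$ is EFX.
\end{definition}

\subsection{Pareto optimality}

\begin{definition}[PO]
An allocation is \emph{PO} if no allocation of the same items makes some agent
richer and no agent poorer.
\end{definition}

\section{General additive utilities}\label{sec:gen}

\subsection{Greedy allocations}

We begin with a condition on an allocation. It does not depend on how the
allocation was computed.

\begin{definition}[Greedy]
An allocation is \emph{greedy} if, starting from empty bundles, its items can be
handed to their owners one at a time so that:
\begin{description}
\item[(G1)] each item $o$ goes to an agent who values it at $w(o)$;
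\item[(G2)] a mixed good goes to an agent who is currently no richer than anyone
who likes it, and a pure bad goes to a currently richest agent;
\item[(G3)] for each agent $a$, the pure bads and the items that $a$ likes,
taken together, come in non-increasing order of $|u_a(o)|$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:greedy}
With additive utilities, every greedy allocation is EFX and PO.
\end{theorem}

\begin{proof}
By (G1), the allocation maximizes the total wealth, so it is PO.

Fix $a\neq b$ and follow the envy of $a$ for $b$ as the items are handed out. It
rises only when a critical item $o$ arrives, and then by $|u_a(o)|$. If no item
is critical, there is nothing to prove. Otherwise, let $o^*$ be the last
critical item and let $X$ be the allocation just before it arrives.

Each critical item is either liked by $a$ and goes to $b$, or is by (G1) a pure
bad and goes to $a$. Hence (G2), applied to $o^*$, and then (G1) give
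\[
u_a(X_a)\;\geq\; u_b(X_b)\;\geq\; u_a(X_b).
\]
So the envy is at most $0$ just before $o^*$, and at most $|u_a(o^*)|$ from then
on. By (G3), $|u_a(o^*)|\leq|u_a(o)|$ for every critical item $o$.\myqed
\end{proof}

\subsection{Algorithm for EFX and PO}

Say that the agents \emph{agree} if $u_a(o)=w(o)$ whenever $a$ likes $o$ or $o$
is a pure bad. This holds with identical utilities and with tertiary utilities.
In this case, Algorithm~\ref{alg:pass} builds a greedy allocation directly.

\begin{algorithm}
\caption{{\sc One-Pass}}\label{alg:pass}
\begin{algorithmic}[1]
\State $\forall a\in[n]: A_a\gets\emptyset$
\State sort the items by non-increasing $|w(o)|$, with pure bads first among ties
\For{each item $o$ in this order}
\If{$o$ is a pure bad}
\State give $o$ to a richest agent \Comment{ties: smallest index}
\Else
\State give $o$ to a poorest agent in $\{a\mid u_a(o)=w(o)\}$
\Comment{ties: largest index}
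\EndIf
\EndFor
\State \Return $A$
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:pass}
If the agents agree, then {\sc One-Pass} finds a greedy, and hence EFX and PO,
allocation in $O(mn+m\log m)$ time.
\end{corollary}

\begin{proof}
Under agreement, the choice of recipients gives (G1) and (G2), and the sorting
gives (G3). Apart from the sorting, each item takes $O(n)$ time.\myqed
\end{proof}

\section{Tertiary additive utilities}\label{sec:ter}

We next turn to tertiary utilities, scaled so that $\alpha=1$. Here (G3) holds
in every order. Under (G1), the wealth of an agent is their number of mixed
goods minus their number of pure bads.

To \emph{deal} pure bads is to give them to agents $1,2,\ldots,n,1,2,\ldots$ in
turn. Starting from empty bundles, this always serves a richest agent, and so it
obeys (G1) and (G2). If agent $a$ is dealt $c_a$ pure bads, then
\begin{equation}\label{eq:deal}
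c_1\geq c_2\geq\cdots\geq c_n\geq c_1-1.
\end{equation}

\subsection{One pass for EFX$^3$ and PO}

\begin{theorem}\label{thm:pass}
With tertiary additive utilities, the output of {\sc One-Pass} is EFX$^3$ and
PO.
\end{theorem}

\begin{proof}
The algorithm starts by dealing all pure bads, so $A^-$ is greedy. So is $A$, by
Corollary~\ref{cor:pass}. By Theorem~\ref{thm:greedy}, it remains to check (G2)
for $A^+$. Suppose that a mixed good goes to $b$, and that $a\neq b$ likes it.
Let $g_a$ and $g_b$ be their numbers of mixed goods just before this step. The
selection rule and~\eqref{eq:deal} give
\[
\begin{array}{lll}
g_b-c_b\leq g_a-c_a & \quad\text{and}\quad c_b\leq c_a & \quad\text{if } a<b,\\
g_b-c_b\leq g_a-c_a-1 & \quad\text{and}\quad c_b\leq c_a+1 & \quad\text{if } a>b.
\end{array}
\]
Adding the two inequalities in either line yields $g_b\leq g_a$.\myqed
\end{proof}

\subsection{Replaying the Nash step}

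Both tertiary algorithms of~\cite{aw2019} open with the same \emph{Nash step}.
Let $v_a(S)$ be the number of items in $S$ that $a$ likes. The step chooses a
largest set $N$ of agents who can simultaneously receive items that they like.
It returns an allocation $G$ of $[m]^+$ to the agents in $N$ that maximizes
$\prod_{a\in N}v_a(G_a)$.\footnote{In~\cite{aw2019}, the step is implemented by
{\sc Alg-Binary}~\cite{barman2018}, with negative utilities acting as zeros.
Like the proofs there, we use only this specification of its output. As
{\sc Alg-Binary} is a local search, it should be started from an allocation with
a positive product, which exists by the choice of $N$.}

\begin{lemma}\label{lem:nash}
In $G$, every item is liked by its owner. If $a$ likes an item in $G_b$, then
$|G_a|\geq|G_b|-1$.
\end{lemma}

\begin{proof}
Let $x_a=v_a(G_a)$. By the choice of $N$, this is positive for $a\in N$. Suppose
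that $a$ likes $o\in G_b$, and that either $b$ does not like $o$ or
$x_b\geq x_a+2$. Move $o$ to $a$. Then $x_a$ grows by one and $x_b$ stays
positive, so $a\in N$ because $N$ is largest. The product grows, since either
$x_b$ is unchanged or $(x_a+1)(x_b-1)>x_ax_b$. This is a contradiction. As
every mixed good is liked by someone, the first claim follows. Thus $x_a=|G_a|$
for all $a$, and the second claim follows too.\myqed
\end{proof}

\begin{lemma}[Replay]\label{lem:replay}
Number the agents so that $|G_1|\geq\cdots\geq|G_n|$, and deal any set of pure
bads. These bads and $G$ together form a greedy allocation. In particular, $G$
is greedy.
\end{lemma}

\begin{proof}
Deal the bads \emph{first}. Then hand out $G$ in rounds. In round $t$, go
through $b=1,\ldots,n$ and give $b$ a new item of $G_b$ if $|G_b|\geq t$.
Lemma~\ref{lem:nash} gives (G1).

For (G2), consider the moment just before $b$ is served in round $t$. The wealth
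of $b$ is $t-1-c_b$. Let $a\neq b$ like the item. If $a<b$, then
$|G_a|\geq|G_b|\geq t$, so $a$ has wealth $t-c_a$. If $a>b$, then
$|G_a|\geq t-1$ by Lemma~\ref{lem:nash}, so $a$ has wealth $t-1-c_a$.
By~\eqref{eq:deal}, this is at least $t-1-c_b$ in both cases.\myqed
\end{proof}

\subsection{The original algorithm for EFX and PO}

After the Nash step, {\sc Nash-Max-Tertiary} gives each pure bad to a currently
richest agent. It then gives each dummy bad to an agent who values it at zero.

\begin{theorem}[{\cite[Theorem 1]{aw2019}}]\label{thm:nashmax}
With tertiary additive utilities, every output of {\sc Nash-Max-Tertiary} is EFX
and PO.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:replay}, $G$ is greedy. Every later step obeys (G1) and (G2),
so Theorem~\ref{thm:greedy} applies.\myqed
\end{proof}

\subsection{The original algorithm for EFX$^3$ and PO}

After the Nash step, {\sc Nash-Max-Min-Tertiary} chooses a set $M$ of
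$\min\{m^-,n\}$ agents. It allocates the pure bads among them by round-robin, in
non-increasing order of $|G_a|$. It then adds the dummy bads as above.

We require $M$ to be a \emph{top set}, i.e.\ $|G_a|\geq|G_b|$ for all $a\in M$
and $b\notin M$. In~\cite{aw2019}, it is only required that $M\subseteq N$ if
$m^-\leq|N|$, and $N\subseteq M$ otherwise. Since $N=\{a\mid G_a\neq\emptyset\}$,
every top set meets this requirement, and the two requirements coincide unless
$0<m^-<|N|$. In that range, the weaker one does not suffice.

\begin{example}\label{exp:choice}
Consider 2 agents and the following 4 items.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
agent & good 1 & good 2 & good 3 & pure bad 4\\ \hline
1 & $1$ & $1$ & $1$ & $-1$\\
2 & $1$ & $1$ & $1$ & $-1$\\ \hline
\end{tabular}
\end{center}
The Nash step may return $G=(\{1,2\},\{3\})$, with $N=\{1,2\}$. The choice
$M=\{2\}\subseteq N$ leads to $(\{1,2\},\{3,4\})$. The envy of agent 2 for agent
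1 is now $2$, so EFX fails.\myqed
\end{example}

\begin{theorem}[{\cite[Theorem 2]{aw2019}}, with $M$ specified]
\label{thm:nashmaxmin}
With tertiary additive utilities and any top set $M$, every output of
{\sc Nash-Max-Min-Tertiary} is EFX$^3$ and PO.
\end{theorem}

\begin{proof}
Let $A$ be the output. As $M$ is a top set, the round-robin order extends to a
numbering of all agents with $|G_1|\geq\cdots\geq|G_n|$. In this numbering, the
pure bads are dealt, so $A^-$ is greedy. By Lemma~\ref{lem:replay}, $A^+=G$ is
greedy. By the same lemma, so is $A$, with the dummy bads handed out last. Apply
Theorem~\ref{thm:greedy} to each of the three.\myqed
\end{proof}

\section{Identical additive utilities}\label{sec:ident}

Finally, let all agents share the utility function $u$. The
{\sc Max-Min-Identical} algorithm takes the items in non-increasing order of
$|u(o)|$. It gives each pure bad to a currently richest agent, and each other
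item to a currently poorest agent.

\begin{theorem}[{\cite[Theorem 3]{aw2019}}]\label{thm:ident}
With identical additive utilities, every output of {\sc Max-Min-Identical} is
EFX and PO.
\end{theorem}

\begin{proof}
Here (G1) always holds, (G2) follows from the selection rule, and (G3) follows
from the order of the items. Apply Theorem~\ref{thm:greedy}.\myqed
\end{proof}

\section{Future work}\label{sec:future}

Condition (G1) confines our argument to allocations of maximum total wealth.
Without agreement, these can all be unfair. For instance, if two agents value
each of two goods at $2$ and $1$ respectively, then (G1) gives both goods to the
first agent. On the other hand, EFX and PO are unaffected when each agent's
utilities are multiplied by their own positive factor. It would be interesting
to characterize the problems that admit a greedy allocation after such a
rescaling.

\section{Conclusion}\label{sec:conc}

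We showed that a greedy allocation is EFX and PO by looking at one item for each
ordered pair of agents. In their respective domains, the three algorithms of
Aleksandrov and Walsh all return greedy allocations, provided that the EFX$^3$
algorithm uses a top set. Their three guarantees are thus instances of one
theorem. When the Nash welfare is not of interest, a single greedy pass gives
the same fairness and efficiency guarantees in both domains.

\end{document}
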